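\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sd}{\mathrm{sd}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Incremental Without Replacement Sampling with Self-Tuning Steps: Sharp Rates in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pauwels showed that an incremental method with cube root AdaGrad steps reduces the squared gradient of a smooth nonconvex finite sum to $O(N^{-2/3}\log N)$ in $N$ epochs. His result allows any order and any delays within an epoch, and assumes bounded component gradients. We give a new step size rule for the same scheme, which uses no problem constant, no horizon and no function value. Under a standard variance condition in place of bounded gradients, the cubes of the gradient norms are summable along the run. This gives the rate $N^{-2/3}$ at every $N$, with no logarithm. Without any variance condition the rate is $N^{-1/2}$. We prove lower bounds matching both rates. Under random reshuffling the rule gains a factor $n^{-1/3}$, up to a logarithm. If one parameter grows slowly, bounded runs on analytic or semialgebraic problems converge at rate $o(1/N)$, whereas the cube root rule can remain at $N^{-2/3}$. The qualitative guarantee for nonsmooth objectives is preserved.
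\end{abstract}

\section{Introduction}

\subsection{Context and motivation}
We study the problem
\begin{align}
F^*=\inf_{x\in\RR^p}F(x),\qquad F=\frac1n\sum_{i=1}^n f_i,
\label{eq:problem}
\end{align}
where $F^*$ is finite. Incremental methods visit each component once per epoch. They are the usual way to train learning models, and their step size is difficult to choose. The best choice depends on the smoothness of the components, on how much their gradients disagree, on the number of epochs and on the geometry of $F$ near the limit.

Pauwels \cite{pauwels} proposed to let the step be the inverse cube root of the accumulated squared norms of the component gradients. Write $\Delta=F(x_0)-F^*$, let $L$ be the mean Lipschitz constant of the $\nabla f_i$, and suppose that these gradients are bounded, $M$ being the root mean square of the bounds. Up to numerical constants, \cite[Corollary 5]{pauwels} reads
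\begin{align}
\min_{K<N}\|\nabla F(x_K)\|^2\lesssim(1+M^2)^{1/3}\,
\frac{\Delta+L^4+L^5+\big(L^2(1+M)^{1/3}+M^2\big)\log(1+M^2N)}{N^{2/3}}.
\label{eq:old}
\end{align}
Component gradients do not usually vanish at a solution. The cube root steps then decay like $K^{-1/3}$ whether the problem is easy or hard. Our aim is a rule which follows the size of $\nabla F$ itself, in the same algorithmic scheme and under weaker assumptions.

\subsection{Problem setting}
Each $f_i$ comes with an oracle $d_i\colon\RR^p\to\RR^p$. It is $\nabla f_i$ in the \textbf{smooth setting}, and a selection in a conservative field for $f_i$ in the \textbf{nonsmooth setting}. Epoch $K$ follows a permutation $\pi_K$ of $\{1,\ldots,n\}$. For $\by=(y_1,\ldots,y_n)\in(\RR^p)^n$, set
\begin{align*}
\bar\by=\frac1n\sum_{j=1}^n y_j,\qquad
\sd(\by)=\Big(\frac1n\sum_{j=1}^n\|y_j-\bar\by\|^2\Big)^{1/2},\qquad
P_K(\by)=\max_{m\le n}\Big\|\frac1n\sum_{i=1}^m y_{\pi_K(i)}\Big\|.
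\end{align*}
The size of the directions seen in epoch $K$ is measured by a seminorm $\nu_K\ge P_K$ on $(\RR^p)^n$. The \emph{default seminorm}, which is valid for every order, is
\begin{align*}
\nu_K(\by)=\frac1n\sum_{j=1}^n\|y_j\|.
\end{align*}
We use the convention $0/0=0$.

\begin{algo}[Without replacement descent with self-tuning steps]\label{alg}
The input is $x_0\in\RR^p$, a number $\beta>0$ and a nondecreasing positive sequence $(\delta_K)$, for instance $\beta=\delta_K=1$. Set $\rho_0=a_0=0$ and $b_0=\delta_0$. For $K\in\NN$:
\begin{enumerate}
\item Set $\gamma_K=\rho_K/b_K$ and $z_{K,0}=x_K$.
\item For $i=1,\ldots,n$, with $j=\pi_K(i)$:
\begin{align*}
\hat z_{K,i-1}&\in\conv(z_{K,0},\ldots,z_{K,i-1}),\qquad y_{K,j}=d_j(\hat z_{K,i-1}),\\
\alpha_{K,i}&=\begin{cases}\gamma_K/n&\text{if }\|z_{K,i-1}-(\gamma_K/n)y_{K,j}-x_K\|\le b_K/\sqrt\beta,\\0&\text{otherwise,}\end{cases}\\
z_{K,i}&=z_{K,i-1}-\alpha_{K,i}\,y_{K,j}.
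\end{align*}
\item Set $x_{K+1}=z_{K,n}$, $g_K=\bar\by_K$, $s_K=\nu_K(\by_K)$ and
\begin{align*}
\rho_{K+1}&=\max\{\|g_K\|/s_K,\ \rho_K/2\},\qquad a_{K+1}=\rho_{K+1}s_K,\\
b_{K+1}^4&=\max\{b_K^4+\beta\rho_{K+1}a_{K+1}^2,\ 16\beta a_{K+1}^2,\ \delta_{K+1}^4\}.
\end{align*}
\end{enumerate}
\end{algo}

Apart from the choice of $\alpha_{K,i}$, this is the scheme of \cite{pauwels}. The points $\hat z_{K,i-1}$ may be chosen by an adversary, which covers minibatches and asynchronous evaluation within an epoch. We say that there is \emph{no delay} if $\hat z_{K,i-1}=z_{K,i-1}$. The rule stores $x_K$, one running sum and a few scalars. The first epoch only takes measurements, no epoch is undone, and the steps need not be monotone.

The rule is motivated as follows. The direction $g_K$ differs from $\nabla F(x_K)$ by at most $L\gamma_Ks_K$, so it is a descent direction when $\gamma_K$ is a small multiple of $\|g_K\|/(Ls_K)$. The factor $\rho_K$ predicts $\|g_K\|/s_K$ from the previous epoch, and $b_K$ stands in for $L$. The increment of $b_K^4$ is proportional to the predicted decrease of $F$. Once $b_K$ is large compared with $L$, that decrease really takes place, and this keeps $b_K$ bounded.

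\subsection{Contributions}
Our main result, Theorem \ref{th:main}, holds for every order and all delays. With constant $\delta_K$ and the default seminorm, it states that
\begin{align*}
\sum_{K=0}^\infty\frac{\|\nabla F(x_K)\|^3}{\frac1n\sum_{i=1}^n\|\nabla f_i(x_K)\|}<\infty,
\end{align*}
with a bound depending only on $L$, $\Delta$ and the two parameters. The only assumptions are that the $\nabla f_i$ are Lipschitz and that $F^*$ is finite. We obtain the following estimates on $\min_{K<N}\|\nabla F(x_K)\|^2$, none of which requires knowledge of the problem or of $N$.
\begin{itemize}
\item Under a variance condition weaker than bounded gradients: $O(N^{-2/3})$ uniformly and $o(N^{-2/3})$ on each run. Moreover $\nabla F(x_K)\to0$.
\item Without any variance condition: $O(N^{-1/2})$.
\item Under the variance condition and random reshuffling: $O(N^{-1}+(\log N/n)^{1/3}N^{-2/3})$ with high probability, for all $N$ at once.
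\item For analytic or semialgebraic $F$, bounded iterates and slowly growing $\delta_K$: $o(1/N)$, and the iterates converge. At a nondegenerate minimizer the rate is $O(\delta_N^2/N^2)$.
\end{itemize}
Section \ref{sec:lower} shows that the exponents $2/3$ and $1/2$ are optimal for steps which are constant within epochs. It also shows that the exponents of $\Delta$ and $L$ in Theorem \ref{th:main} cannot be improved separately, and that the cube root rule stays at $N^{-2/3}$ on a simple analytic problem. Section \ref{sec:nonsmooth} extends the nonsmooth convergence result of \cite{pauwels} to the new rule.

\subsection{Relation to existing literature}
For smooth nonconvex sums, the reference bound for shuffling methods is $O(L\Delta/N+(L\Delta\sigma/N)^{2/3})$, where $\sigma^2$ bounds the variance of the component gradients. Under random reshuffling, $\sigma$ becomes $\sigma/\sqrt n$ in expectation \cite{nguyen,mishchenko}; see also \cite{koloskova} and the recent survey \cite{survey}. These bounds use a step tuned to the problem and to $N$, and their versions with decreasing steps lose a logarithm. Yu and Li \cite{yuli} proved a high probability version with tuned steps. They also use $\|g_K\|$, as a stopping test. The role of the prefix sums $P_K$ is well known \cite{mishchenko,grab}.

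Adaptive incremental methods go back at least to Tseng \cite{tseng}. His rule and the controlled methods of \cite{seccia} test values of the objective. A shuffled AdaGrad method is studied in \cite{huang}, with bounded gradients and a step restricted in terms of $L$. The closest result to ours is \eqref{eq:old}. We are not aware of an earlier rule giving any of the four estimates above without tuning.

Under the \L ojasiewicz inequality, Li, Milzarek and Qiu \cite{lmq} proved convergence of the iterates for prescribed steps; see \cite{qiu,mordukhovich} for extensions. Their best rate needs a schedule which depends on the \L ojasiewicz exponent. We reach that rate for all exponents with a single rule, up to an arbitrarily slowly growing factor. The last part of that proof is the classical argument of \cite{absil,attouch}.

Several ingredients are borrowed. The accumulator $b_K$ is a variant of AdaGrad-norm \cite{duchi,ward}. Keeping the error proportional to the gradient is the principle behind \cite{carter,byrd}, and ratios similar to $\|g_K\|/s_K$ appear as gradient diversity in \cite{yin}. Lower bounds on the cost of not knowing problem constants were studied in other settings in \cite{carmon,hubler}.

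\subsection{Preliminary results}
Replacing $f_i$ by $\beta f_i(\cdot/\sqrt\beta)$, $x_0$ by $\sqrt\beta x_0$ and $\beta$ by $1$ multiplies all iterates and directions by $\sqrt\beta$. It leaves $\rho_K$, $b_K$ and the Lipschitz constants of the gradients unchanged, and multiplies $\Delta$ by $\beta$. \emph{We therefore take $\beta=1$ in the claims and in the proofs of the theorems.} Set
\begin{align*}
R_K=\min\{\gamma_Ks_K,b_K\},\qquad t_K=\|x_{K+1}-x_K\|,\qquad w_K=\rho_Ka_K^2.
\end{align*}
Since $\|g_K\|\le P_K(\by_K)\le s_K$, we have $\rho_K\in[0,1]$. The definitions give
\begin{gather}
a_{K+1}=\max\Big\{\|g_K\|,\frac{\rho_Ks_K}2\Big\},\qquad
w_{K+1}=\rho_{K+1}^3s_K^2=\max\Big\{\frac{\|g_K\|^3}{s_K},\frac{\rho_K^3s_K^2}8\Big\},\label{eq:aw}\\
4a_K\le b_K^2,\qquad w_{K+1}\le b_{K+1}^4-b_K^4,\qquad
b_N^4\le\delta_N^4+16\max_{K\le N}a_K^2+\sum_{K=1}^Nw_K.\label{eq:b}
\end{gather}
Call epoch $K$ \emph{regular} if $\gamma_Ks_K\le b_K$. The next claim does not use smoothness. All claims are proved in Appendix \ref{app:smooth}.

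\begin{claim}\label{cl:radius}
All points $z_{K,i}$ and $\hat z_{K,i}$ lie within distance $R_K$ of $x_K$. In a regular epoch all steps equal $\gamma_K/n$, so that $x_{K+1}=x_K-\gamma_Kg_K$. In any other epoch, $b_{K+1}\ge\sqrt2\,b_K$.
\end{claim}

\section{Quantitative analysis in the smooth setting}

\begin{assumption}\label{as:smooth}
For each $i$, $d_i=\nabla f_i$ is $L_i$-Lipschitz, with $L_i>0$.
\end{assumption}

Write $\nabla\mathbf f(x)=(\nabla f_1(x),\ldots,\nabla f_n(x))$ and $\Sigma_K(x)=\nu_K(\nabla\mathbf f(x))$. The next assumption concerns only the choice of seminorms. \emph{The default seminorm always satisfies it, with $L=\frac1n\sum_iL_i$.} So does $\nu_K=P_K$ when the order is fixed. The general form is needed for random reshuffling.

\begin{assumption}\label{as:norm}
There is $L>0$ such that $\nu_K(\by)\le L\max_j\|y_j\|/L_j$ for all $K$ and $\by$. For all $K\ge1$,
\begin{align*}
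\Sigma_{K-1}(x_{K-1})\le\Sigma_K(x_{K-1})\qquad\text{and}\qquad\Sigma_K(x_K)\le\tfrac43\Sigma_{K-1}(x_K).
\end{align*}
\end{assumption}

The letter $C$ denotes a universal constant, which may change from line to line. We set
\begin{align*}
G_K=\|\nabla F(x_K)\|,\qquad S_K=\Sigma_K(x_K),\qquad
\Lambda_N=\delta_N+L+(\beta\Delta)^{1/3},\qquad\Phi_N=\Lambda_N^4/\beta.
\end{align*}
Note that $G_K\le S_K$, and that $\Lambda_N$ and $\Phi_N$ do not depend on $N$ when $(\delta_K)$ is constant.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:smooth} and \ref{as:norm}, every run of Algorithm \ref{alg} satisfies, for all $N\ge1$,
\begin{align}
\sum_{K<N}\frac{G_K^3}{S_K}\le C\Phi_N,\qquad
F(x_N)-F^*+\sum_{K<N}G_K\|x_{K+1}-x_K\|\le\frac{C\Lambda_N^3}\beta,\qquad b_N\le C\Lambda_N.
\label{eq:main}
\end{align}
In all but at most $2+2\max\{0,\log_2(100L/\delta_0)\}$ epochs, every step equals $\gamma_K/n$.
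\end{theorem}

\subsection{Arbitrary orders}
Consider the variance condition
\begin{align}
\sd(\nabla\mathbf f(x))^2\le A(F(x)-F^*)+\Theta^2\|\nabla F(x)\|^2+\sigma^2\qquad\text{for all }x\in\RR^p,
\label{eq:var}
\end{align}
where $A,\Theta,\sigma\ge0$, and set $\bar\sigma_N^2=\sigma^2+A\Lambda_N^3/\beta$. The assumptions of \cite{pauwels} give \eqref{eq:var} with $A=\Theta=0$ and $\sigma=M$. The condition also holds whenever each $f_i$ is bounded below, since then $\|\nabla f_i\|^2\le2L_i(f_i-\inf f_i)$.

\begin{corollary}\label{cor:var}
Under Assumption \ref{as:smooth} and \eqref{eq:var}, with the default seminorm, for all $N\ge1$,
\begin{align*}
\frac1N\sum_{K<N}\|\nabla F(x_K)\|^2\le C\left(\frac{(1+\Theta)\Phi_N}N+\Big(\frac{\bar\sigma_N\Phi_N}N\Big)^{2/3}\right).
\end{align*}
If $(\delta_K)$ is constant, then $\sum_K\|\nabla F(x_K)\|^3<\infty$. In particular $\nabla F(x_K)\to0$, and the left-hand side is $o(N^{-2/3})$.
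\end{corollary}

\begin{corollary}\label{cor:free}
Under Assumption \ref{as:smooth} alone, with the default seminorm, for all $N\ge1$,
\begin{align*}
\min_{K<N}\|\nabla F(x_K)\|^2\le C\left(\Big(\frac{S_0\Phi_N}N\Big)^{2/3}+\frac{\Phi_N}{\sqrt N}\right).
\end{align*}
\end{corollary}

\subsection{Random reshuffling}
Fix a failure probability $\zeta\in(0,1)$ and use
\begin{align}
\nu_K(\by)=\max\{P_K(\by),\ \|\bar\by\|+\kappa_K\,\sd(\by)\},\qquad
\kappa_K=\min\Big\{1,\frac{4+\sqrt{\log((K+2)/\zeta)}}{\sqrt n}\Big\}.
\label{eq:rr}
\end{align}
This seminorm can also be computed from running sums.

\begin{corollary}\label{cor:rr}
Suppose that Assumption \ref{as:smooth} and \eqref{eq:var} hold, and that each $\pi_K$ is uniform and independent of the previous epochs. Use \eqref{eq:rr} and set $L=(\frac2n\sum_iL_i^2)^{1/2}$. With probability at least $1-\zeta$, Assumption \ref{as:norm} holds and, for all $N\ge1$,
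\begin{align*}
\frac1N\sum_{K<N}\|\nabla F(x_K)\|^2\le C\left(\frac{(1+\kappa_N\Theta)\Phi_N}N+\Big(\frac{\kappa_N\bar\sigma_N\Phi_N}N\Big)^{2/3}\right).
\end{align*}
\end{corollary}

\subsection{\L ojasiewicz objectives}
We say that $F$ has exponent $\theta\in[1/2,1)$ at $\bar x$ if, for some $c>0$, $|F(x)-F(\bar x)|^\theta\le c\|\nabla F(x)\|$ near $\bar x$. Real analytic functions and $C^1$ semialgebraic functions have such an exponent at every point; see \cite{absil,attouch}.

\begin{theorem}\label{th:loja}
Let Assumptions \ref{as:smooth} and \ref{as:norm} hold. Suppose that $\delta_K=o(K)$ and $\sup_K\delta_K>100L$; any sufficiently slow sequence $\delta_K\to\infty$ qualifies. Suppose that $(x_K)$ has an accumulation point $\bar x$ at which $F$ has exponent $\theta$. Then $(x_K)$ has finite length, $x_K\to\bar x$ and $\nabla F(\bar x)=0$. With $T=N/\delta_N$,
\begin{align*}
\|x_N-\bar x\|=O\big(T^{-\frac{1-\theta}{3\theta-1}}\big),\qquad
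\min_{K\le N}\|\nabla F(x_K)\|^2=O\big(T^{-\frac{2\theta}{3\theta-1}}\big).
\end{align*}
If moreover $\theta=1/2$ and $\nabla f_i(\bar x)=0$ for all $i$, then $\|x_N-\bar x\|=O(e^{-cT})$ for some $c>0$.
\end{theorem}

Since $2\theta/(3\theta-1)>1$, the choice $\delta_K=\log(K+2)$ gives the rate $o(1/N)$ for every $\theta$. If $F$ is coercive, Claim \ref{cl:descent} below shows that the run is bounded, so an accumulation point exists.

\subsection{Lower bounds}\label{sec:lower}
Here $p=1$, the order is cyclic, and the steps $\alpha_{K,i}$ of Algorithm \ref{alg} are replaced by other steps. In the first result they may be chosen with full knowledge of the problem.

\begin{proposition}\label{pr:lower}
Let $L,\Delta,\sigma>0$ and let $\varepsilon>0$ be small enough. Take $n=2$ and $x_0=0$. In each case below there are $f_1,f_2$ with $(L_1+L_2)/2=L$ and $F(0)-F^*\le\Delta$ for which the statement holds for all steps $\alpha_{K,1}=\alpha_{K,2}=\alpha_K\ge0$.
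\begin{enumerate}
\item[(a)] We have $|f_i'(0)|\le\sigma$. With no delay, $|F'(x_N)|<\varepsilon$ implies
\begin{align*}
N\ge\frac{L\Delta\sigma}{16\varepsilon^3}+\frac{L^2\Delta^2}{64\varepsilon^4}.
\end{align*}
\item[(b)] We have $|f_i'|\le2\sigma$ everywhere. With no delay and all $\alpha_K\le1/(2L)$, $|F'(x_N)|<\varepsilon$ implies $N\ge L\Delta\sigma/(64\varepsilon^3)$. If $L\Delta\le\sigma^2/4$, suitable delays force the same bound for unrestricted $\alpha_K$.
\end{enumerate}
\end{proposition}

For $n=1$ and $\beta=\delta_K=1$, Theorem \ref{th:main} reads $\sum_KG_K^2\le C(1+\Delta^{4/3}+L^4)$. The pair $(4/3,4)$ gives equality in the next result.

\begin{proposition}\label{pr:price}
Take $n=1$, $x_0=0$, and a deterministic rule which selects a step $\alpha_K\ge0$ from $F'(x_0),\ldots,F'(x_K)$. Let $r>1$ and $r',c>0$. Suppose that
\begin{align*}
N\min_{K<N}|F'(x_K)|^2\le c\,(1+\Delta^r+L^{r'})
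\end{align*}
for all $N$, all $L$ and all $F$ bounded below with $L$-Lipschitz derivative. Then $1/r+1/r'\le1$.
\end{proposition}

\begin{proposition}\label{pr:old}
Let $f_1(x)=-2x$, $f_2(x)=2x+\sqrt{1+x^2}$ and $x_0=-1$, with no delay. The adaptive rule of \cite[Corollary 5]{pauwels} satisfies $|F'(x_K)|^2\ge(K+1)^{-2/3}/32$ for all $K$.
\end{proposition}

This $F$ is coercive and has exponent $1/2$ everywhere. By Theorem \ref{th:loja}, Algorithm \ref{alg} with $\delta_K=\log(K+2)$ gives $|F'(x_K)|^2=O(K^{-2}\log^2K)$ on the same problem.

\subsection{Discussion of the rates}
Under the assumptions of \cite{pauwels} we have $S_K\le M$. With $\beta=\delta_K=1$, Theorem \ref{th:main} and H\"older's inequality give
\begin{align*}
\frac1N\sum_{K<N}\|\nabla F(x_K)\|^2\le C\,M^{2/3}\,\frac{1+\Delta^{8/9}+L^{8/3}}{N^{2/3}}.
\end{align*}
Compared with \eqref{eq:old}, the logarithm has disappeared and the powers of $\Delta$, $L$ and $M$ are all lower. The bound holds along one trajectory, with no restart. By Proposition \ref{pr:old}, no analysis of the cube root rule could give the summability in Corollary \ref{cor:var} or the rates of Theorem \ref{th:loja}.

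If $L$ and $\Delta$ are known, the choice $\delta_K=100L$, $\beta=L^3/\Delta$ gives $\Phi_N\le CL\Delta$, and all epochs are regular. Corollary \ref{cor:var} then recovers the tuned bound of \cite{nguyen,mishchenko} without using $N$, $A$, $\Theta$ or $\sigma$. Its leading term for $A=0$, and both terms of Corollary \ref{cor:free}, match Proposition \ref{pr:lower} up to universal constants. If $L$ and $\Delta$ are unknown, Proposition \ref{pr:price} shows that $\Phi_N$ cannot be replaced by $L\Delta$ at no cost in the exponents: lowering the power of one constant forces a higher power of the other. Under random reshuffling, the factor $\log^{2/3}(nN/\zeta)$ of \cite[Theorem 3.3]{yuli} becomes $\log^{1/3}(N/\zeta)$.

The results have some limits. Corollary \ref{cor:rr} keeps a logarithm which the tuned bounds in expectation do not have, and we prove no lower bound for random reshuffling. To have Corollary \ref{cor:var} and Theorem \ref{th:loja} on the same run without knowing $L$, one must let $\delta_K\to\infty$, which costs an arbitrarily slowly growing factor. Proposition \ref{pr:lower} does not concern methods with momentum or variance reduction. The numerical constants are large and have not been optimized.

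\subsection{Proofs of the complexity estimates}
The proof of Theorem \ref{th:main} rests on two claims, both under Assumptions \ref{as:smooth} and \ref{as:norm}. The first bounds every relevant quantity in terms of $b_N$, including during the epochs in which the steps are too long.

\begin{claim}\label{cl:apriori}
Fix $N\ge1$. Set $B=b_N$ and $H=\max_{m\le N}\{F(x_m)-F^*+\sum_{K<m}G_Kt_K\}$. Then
\begin{align*}
H\le2\Delta+252LB^2,\qquad
\sum_{K<N}\frac{G_K^3}{S_K}\le8B^4+648L^3B,\qquad
\max_{K\le N}a_K\le\bar a:=\sqrt{2LH}+6LB.
\end{align*}
\end{claim}

The second gives a Lyapunov function once $b_K$ is large. Its correction term accounts for the fact that $\rho_K$ is computed one epoch late.

\begin{claim}\label{cl:descent}
Set $u_K=\gamma_Ka_K^2=w_K/b_K$ and $E_K=F(x_K)+\frac25u_K$. If $K\ge1$ and $b_{K-1}\ge100L$, then epoch $K$ is regular and
\begin{align*}
E_{K+1}\le E_K-\tfrac14u_K,\qquad G_K\le1.1\,a_K,\qquad t_K\le1.1\,\gamma_Ka_K,\qquad s_{K-1}\le2S_K.
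\end{align*}
\end{claim}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $\Lambda=\Lambda_N$. By Claim \ref{cl:apriori}, \eqref{eq:main} follows from $B\le1100\Lambda$, which we now prove.

Let $J$ be the first $K\in\{1,\ldots,N\}$ with $b_{K-1}\ge100L$, and $J=N$ if there is none. By \eqref{eq:b}, $\sum_{K=1}^{J-2}w_K\le(100L)^4$. Each of $w_{J-1}$, $w_J$ and $w_N$ is at most $\bar a^2$. Since $b_J^4\ge w_J$, we have $u_J\le w_J^{3/4}\le\bar a^{3/2}$. Claim \ref{cl:descent} then gives
\begin{align*}
\sum_{K=J}^{N-1}w_K\le B\sum_{K=J}^{N-1}u_K\le4B(E_J-F^*)\le4BH+2B\bar a^{3/2}.
\end{align*}
The last inequality in \eqref{eq:b} becomes
\begin{align*}
B^4\le\delta_N^4+(100L)^4+18\bar a^2+4BH+2B\bar a^{3/2}.
\end{align*}
Suppose that $r=B/\Lambda>1100$. Claim \ref{cl:apriori} gives $H\le254\Lambda B^2$ and $\bar a\le29\Lambda B$. Dividing the last display by $\Lambda B^3$, we get
\begin{align*}
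r\le(1+10^8)r^{-3}+15138\,r^{-1}+1016+314\,r^{-1/2}<1100,
\end{align*}
a contradiction.

Finally, epoch $0$ is regular. Let $K_1<\cdots<K_m$ be epochs which are not regular, with $m\ge2$. Claims \ref{cl:descent} and \ref{cl:radius} give $100L>b_{K_m-1}\ge b_{K_{m-1}}\ge2^{(m-2)/2}\delta_0$, which is the stated bound on $m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
For $K<N$ we have $S_K\le G_K+\kappa\,\sd(\nabla\mathbf f(x_K))$ with $\kappa=1$. We keep $\kappa$ for later use. By \eqref{eq:var} and the second bound in \eqref{eq:main},
\begin{align*}
S_K\le(1+\kappa\Theta)G_K+C\kappa\bar\sigma_N.
\end{align*}
Set $Q=\sum_{K<N}G_K^2$. H\"older's inequality and the first bound in \eqref{eq:main} give
\begin{align*}
Q^3\le\Big(\sum_{K<N}\frac{G_K^3}{S_K}\Big)^2\sum_{K<N}S_K^2
\le C\Phi_N^2\big((1+\kappa\Theta)^2Q+N\kappa^2\bar\sigma_N^2\big).
\end{align*}
Hence $Q\le C(1+\kappa\Theta)\Phi_N+C(\kappa\bar\sigma_N\Phi_N)^{2/3}N^{1/3}$, as required.

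If $(\delta_K)$ is constant, $F(x_K)$ is bounded. So are $G_K^2\le2L(F(x_K)-F^*)$ and $S_K$. Thus $\sum_KG_K^3<\infty$. For any fixed $m$,
\begin{align*}
Q\le\sum_{K<m}G_K^2+N^{1/3}\Big(\sum_{K\ge m}G_K^3\Big)^{2/3},
\end{align*}
which shows that $Q=o(N^{1/3})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
Let $\varepsilon=\min_{K<N}G_K$, which we may assume positive. By \eqref{eq:main}, $\|x_K-x_0\|\le C\Lambda_N^3/(\beta\varepsilon)$ for $K<N$. The function $\frac1n\sum_i\|\nabla f_i\|$ is $L$-Lipschitz, so $S_K\le S_0+C\Phi_N/\varepsilon$. The first bound in \eqref{eq:main} gives $N\varepsilon^3\le C\Phi_N(S_0+\Phi_N/\varepsilon)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rr}]
Since $\|\bar\by\|^2+\sd(\by)^2=\frac1n\sum_j\|y_j\|^2$, we have $\nu_K(\by)\le(\frac2n\sum_j\|y_j\|^2)^{1/2}$. This gives the first part of Assumption \ref{as:norm}.

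Set $W_K(x)=\|\nabla F(x)\|+\kappa_K\,\sd(\nabla\mathbf f(x))$, so that $W_K\le\Sigma_K$. If $\kappa_K=1$, these functions are equal by the triangle inequality. Otherwise, Lemma \ref{lem:perm} in Appendix \ref{app:lemma}, applied conditionally on $x_K$, shows that $\Sigma_K(x_K)=W_K(x_K)$ except with probability at most $\zeta^2/(K+2)^2$. With probability at least $1-\zeta$, this equality therefore holds for all $K$. We have $\kappa_{K-1}\le\kappa_K\le\frac43\kappa_{K-1}$, so on that event
\begin{gather*}
\Sigma_{K-1}(x_{K-1})=W_{K-1}(x_{K-1})\le W_K(x_{K-1})\le\Sigma_K(x_{K-1}),\\
\Sigma_K(x_K)=W_K(x_K)\le\tfrac43W_{K-1}(x_K)\le\tfrac43\Sigma_{K-1}(x_K).
\end{gather*}
Thus Assumption \ref{as:norm} holds, and the proof of Corollary \ref{cor:var} applies with $\kappa=\kappa_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loja}]
The positive constants $c_1,c_2,\ldots$ may depend on the run. Claim \ref{cl:descent} applies for all large $K$. Hence $E_K$ is eventually nonincreasing and $\sum_Ku_K<\infty$. It follows that $e_K=E_K-F(\bar x)$ eventually decreases to $0$. If $e_K=0$ for some large $K$, then $u_K$, $a_K$, $t_K$ and $G_K$ vanish from then on, and there is nothing to prove. So assume that $e_K>0$.

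Take a ball around $\bar x$ on which the \L ojasiewicz inequality holds. For $K$ large and $x_K$ in this ball, we have $u_K\le\min\{1,a_K^2/\delta_0\}$ and $G_K\le1.1a_K$, so
\begin{align}
e_K^\theta\le|F(x_K)-F(\bar x)|^\theta+u_K^{1/2}\le c_1a_K.
\label{eq:loja}
\end{align}
By concavity,
\begin{align*}
e_K^{1-\theta}-e_{K+1}^{1-\theta}\ge(1-\theta)\frac{u_K}{4e_K^\theta}\ge\frac{1-\theta}{4c_1}\gamma_Ka_K\ge c_2t_K.
\end{align*}
Choose a large $K_0$ such that $\|x_{K_0}-\bar x\|+e_{K_0}^{1-\theta}/c_2$ is smaller than the radius of the ball. By induction, all later iterates stay in the ball. The sequence thus has finite length, converges to $\bar x$, and satisfies $\|x_K-\bar x\|\le e_K^{1-\theta}/c_2$ for $K\ge K_0$.

Theorem \ref{th:main} gives $b_K=O(\delta_K)$. By \eqref{eq:loja} and Claim \ref{cl:descent}, for $K\ge K_0$,
\begin{align}
c_1^{-3}e_K^{3\theta}\le a_K^3=s_{K-1}b_Ku_K\le c_3S_K\delta_K(e_K-e_{K+1}).
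\label{eq:rec}
\end{align}
The sequence $S_K$ is bounded, by Assumption \ref{as:norm} and the convergence of $x_K$. By convexity,
\begin{align*}
e_{K+1}^{1-3\theta}-e_K^{1-3\theta}\ge(3\theta-1)e_K^{-3\theta}(e_K-e_{K+1})\ge c_4/\delta_K.
\end{align*}
Summing gives $e_N=O(T^{-1/(3\theta-1)})$, and hence the bound on $\|x_N-\bar x\|$. Summing the upper bound on $a_K^3$ in \eqref{eq:rec} over $N/2\le K\le N$ gives
\begin{align*}
\min_{N/2\le K\le N}a_K^3=O\big(e_{\lceil N/2\rceil}/T\big)=O\big(T^{-3\theta/(3\theta-1)}\big).
\end{align*}
This proves the gradient estimate, and shows that $\nabla F(\bar x)=0$.

In the last case of the theorem, $S_K\le L\|x_K-\bar x\|\le Le_K^{1/2}/c_2$. Then \eqref{eq:rec} gives $e_{K+1}\le(1-c_5/\delta_K)e_K$, and the exponential rate follows.
\end{proof}

The three propositions are proved in Appendix \ref{app:lower}.

\section{Qualitative analysis for nonsmooth objectives}\label{sec:nonsmooth}

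\subsection{Setting}
A set-valued map $D_f$ with closed graph and nonempty compact values is \emph{conservative} for a locally Lipschitz function $f$ if the chain rule holds along every absolutely continuous curve $\bw$: for almost all $t$, $\frac d{dt}f(\bw(t))=\langle v,\dot\bw(t)\rangle$ for all $v\in D_f(\bw(t))$ \cite{bolte}. We use the hypotheses of \cite{pauwels}.

\begin{assumption}\label{as:cons}
Each $d_i$ is a selection in a conservative field $D_i$ for $f_i$, whose elements have norm at most $M$. With $\crit_F=\{x:0\in\conv(\frac1n\sum_iD_i(x))\}$, the set $F(\crit_F)$ has empty interior.
\end{assumption}

We rely on the following known result. It is \cite[Theorem 1]{pauwels} combined with \cite[Theorem 4.3 and Proposition 3.27]{bhs}, as in the proof of \cite[Corollary 6]{pauwels}.

\begin{lemma}\label{lem:apt}
Under Assumption \ref{as:cons}, let $\bw\colon\RR_+\to\RR^p$ be bounded and Lipschitz, and let $\epsilon(t)\to0$ as $t\to\infty$. Suppose that for almost all $t$, $\dot\bw(t)\in-\frac1n\sum_iD_i(\xi_i)$ for some points $\xi_i$ within distance $\epsilon(t)$ of $\bw(t)$. Then $F(\bw(t))$ converges, and all accumulation points of $\bw$ at infinity lie in $\crit_F$.
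\end{lemma}

\subsection{Convergence result}

\begin{theorem}\label{th:nonsmooth}
Under Assumption \ref{as:cons}, run Algorithm \ref{alg} with the default seminorm and $\delta_K=O(K)$. If $(x_K)$ is bounded, then $F(x_K)$ converges and all accumulation points of $(x_K)$ lie in $\crit_F$.
\end{theorem}

\begin{proof}
We have $s_K\le M$, $a_K\le M$ and $w_K\le M^2$, so $b_K=O(K)$ by \eqref{eq:b}. An epoch which is not regular has $b_K^2<M$, so by Claim \ref{cl:radius} there are finitely many. Since the $D_i$ are bounded with closed graphs, any limit of a subsequence of $(x_K)$ along which $g_K\to0$ and $R_K\to0$ lies in $\crit_F$.

Suppose first that $(b_K)$ is bounded. Then $\sum_Kw_K<\infty$, so $a_{K+1}^3=s_Kw_{K+1}\to0$. By \eqref{eq:aw}, $g_K\to0$ and $R_K\le2a_{K+1}/b_K\to0$. All accumulation points are therefore critical. They form a connected set because $t_K\to0$. The image of this set by $F$ is an interval contained in $F(\crit_F)$, hence a single value.

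Suppose next that $b_K\to\infty$, so that $R_K\le M/b_K\to0$. If $\sum_K\gamma_K<\infty$, then $(x_K)$ converges. Since $\sum_K1/b_K=\infty$, we have $\liminf_K\rho_K=0$. As $\|g_K\|\le M\rho_{K+1}$, the limit is critical.

If instead $\sum_K\gamma_K=\infty$, start after the last epoch which is not regular, and let $\bw$ travel from $x_K$ to $x_{K+1}$ in time $\gamma_K$ with velocity $-g_K$. During that time, all evaluation points of epoch $K$ are within $2R_K$ of $\bw(t)$. Lemma \ref{lem:apt} applies.
\end{proof}

\section{Conclusion}
Comparing the mean direction of an epoch with the size of its individual directions is enough to tune an incremental method. The resulting rule attains the optimal worst-case exponents for arbitrary orders and delays, with or without a variance condition, and it accelerates on problems with favorable geometry. Two questions remain open: whether the logarithm in Corollary \ref{cor:rr} can be removed in expectation, and whether the rates of Theorem \ref{th:loja} can be reached without a growing floor $\delta_K$ when $L$ is unknown.

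\appendix

\section{Proofs for the smooth setting}\label{app:smooth}

\begin{proof}[Proof of Claim \ref{cl:radius}]
Suppose that epoch $K$ is regular. If its first $i-1$ steps equal $\gamma_K/n$, the point tested at step $i$ is $x_K-\frac{\gamma_K}n\sum_{l\le i}y_{K,\pi_K(l)}$. Its distance to $x_K$ is at most $\gamma_KP_K(\by_K)\le\gamma_Ks_K=R_K\le b_K$, so the step is taken. By induction, all steps are taken and all $z_{K,i}$ are within $R_K$ of $x_K$.

If the epoch is not regular, then $R_K=b_K$, and the test keeps all $z_{K,i}$ within $R_K$ of $x_K$. Moreover $b_{K+1}^2\ge4a_{K+1}\ge2\rho_Ks_K>2b_K^2$. In both cases the bound for $\hat z_{K,i}$ follows by convexity.
\end{proof}

We record three estimates used in both remaining proofs. By Assumption \ref{as:norm} and $\|\bar\by\|\le\nu_K(\by)$, the maps $\nabla F$ and $\Sigma_K$ are $L$-Lipschitz. Claim \ref{cl:radius} gives $\|y_{K,j}-\nabla f_j(x_K)\|\le L_jR_K$, so
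\begin{align}
\|g_K-\nabla F(x_K)\|\le LR_K,\qquad|s_K-S_K|\le LR_K,\qquad t_K\le R_K.
\label{eq:err}
\end{align}
For $K\ge1$, Assumption \ref{as:norm} gives $S_{K-1}-LR_{K-1}\le S_K\le\frac43(S_{K-1}+LR_{K-1})$. Hence
\begin{align}
s_{K-1}-2LR_{K-1}-LR_K\le s_K\le\tfrac43(s_{K-1}+2LR_{K-1})+LR_K.
\label{eq:stab}
\end{align}
In a regular epoch $t_K=\gamma_K\|g_K\|$, and the descent lemma together with \eqref{eq:err} yields
\begin{align}
F(x_{K+1})-F(x_K)\le-\|g_K\|t_K+\tfrac32LR_Kt_K.
\label{eq:desc}
\end{align}

\begin{proof}[Proof of Claim \ref{cl:apriori}]
Let $K<N$, $q_K=\min\{1,8w_{K+1}/b_K^4\}$ and $\tau=b_{K+1}/b_K\ge1$. Treating $\tau\le33/32$ and $\tau>33/32$ separately, we get $q_K\le\min\{1,8(\tau^4-1)\}\le36(\tau-1)$. Thus
\begin{align}
b_Kq_K\le36(b_{K+1}-b_K).
\label{eq:q}
\end{align}
We also have $G_K^2\le2L(F(x_K)-F^*)\le2LH$.

\emph{Bound on $H$.} In a regular epoch, $\rho_K\le2\rho_{K+1}$ and $\|g_K\|\le\rho_{K+1}s_K$ give
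\begin{align*}
R_Kt_K=\rho_K^2s_K\|g_K\|/b_K^2\le4w_{K+1}/b_K^2.
\end{align*}
Also $R_Kt_K\le b_K^2$, so $R_Kt_K\le b_K^2q_K$. By \eqref{eq:err}, \eqref{eq:desc} and \eqref{eq:q},
\begin{align*}
F(x_{K+1})-F(x_K)+G_Kt_K\le\tfrac52LR_Kt_K\le90LB(b_{K+1}-b_K).
\end{align*}
In any other epoch, Claim \ref{cl:radius} gives $t_K\le b_K\le3(b_{K+1}-b_K)$, so
\begin{align*}
F(x_{K+1})-F(x_K)+G_Kt_K\le2G_Kb_K+\tfrac L2b_K^2\le\big(6\sqrt{2LH}+\tfrac32LB\big)(b_{K+1}-b_K).
\end{align*}
Summing over $K<m$ and maximizing over $m\le N$, we obtain
\begin{align*}
H\le\Delta+90LB^2+6B\sqrt{2LH}\le\Delta+126LB^2+H/2.
\end{align*}

\emph{Bound on the sum.} Set $e=LR_K$. If $s_K=0$, then $R_K=S_K=G_K=0$. If $s_K>0$ and $s_K\ge2e$, then $S_K\ge s_K/2$ and $G_K^3\le4(\|g_K\|^3+e^3)$. If $0<s_K<2e$, then $G_K\le S_K\le3e$, so $G_K^3/S_K\le9e^2\le18e^3/s_K$. In all cases,
\begin{align*}
\frac{G_K^3}{S_K}\le\frac{8\|g_K\|^3+18L^3R_K^3}{s_K}\le8w_{K+1}+18L^3\gamma_KR_K^2.
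\end{align*}
By \eqref{eq:aw}, $\gamma_KR_K^2\le\min\{b_K,\rho_K^3s_K^2/b_K^3\}\le b_Kq_K$. Summing with \eqref{eq:b} and \eqref{eq:q} gives $8B^4+648L^3B$.

\emph{Bound on $a_K$.} Multiplying the upper bound in \eqref{eq:stab} by $\rho_K\le1$ gives $\rho_Ks_K\le\frac43a_K+4LB$. This also holds for $K=0$, since $\rho_0=0$. By \eqref{eq:aw} and \eqref{eq:err},
\begin{align*}
a_{K+1}\le\max\{\sqrt{2LH}+LB,\ \tfrac23a_K+2LB\}.
\end{align*}
Since $a_0=0$ and $\bar a\ge6LB$, induction gives $a_K\le\bar a$ for all $K\le N$.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:descent}]
For $j\in\{K-1,K\}$ we have $LR_j\le\rho_js_j/100\le s_j/100$. Inserting this in \eqref{eq:stab} gives
\begin{align*}
0.9\,s_{K-1}\le s_K\le1.4\,s_{K-1}.
\end{align*}
Hence $S_K\ge0.99s_K\ge s_{K-1}/2$. Since $a_K=\rho_Ks_{K-1}$ and $4a_K\le b_K^2$, we also get $\gamma_Ks_K\le1.4a_K/b_K\le b_K$. The epoch is therefore regular.

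Next, $LR_{K-1}\le0.02a_K$ by \eqref{eq:aw}, and $LR_K\le0.014a_K$. By \eqref{eq:err},
\begin{align*}
G_K\le\|g_{K-1}\|+2LR_{K-1}\le1.04a_K,\qquad\|g_K\|\le G_K+LR_K\le1.1a_K.
\end{align*}
This gives the bounds on $G_K$ and $t_K$. From \eqref{eq:desc} and Young's inequality,
\begin{align*}
F(x_{K+1})-F(x_K)\le-\gamma_K\|g_K\|^2+0.021\gamma_Ka_K\|g_K\|\le-\tfrac12\gamma_K\|g_K\|^2+0.001u_K.
\end{align*}
Moreover $\|g_K\|\le1.1\rho_Ks_{K-1}\le\frac54\rho_Ks_K$ and $\rho_K^3s_K^2/8\le\rho_K^3s_{K-1}^2/4=w_K/4$. By \eqref{eq:aw},
\begin{align*}
u_{K+1}\le w_{K+1}/b_K\le\tfrac54\gamma_K\|g_K\|^2+\tfrac14u_K.
\end{align*}
Multiply this inequality by $2/5$ and add it to the previous display. The terms in $\|g_K\|^2$ cancel, and $E_{K+1}\le F(x_K)+0.101u_K\le E_K-u_K/4$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{pr:lower}]
Set $\ell=L/2$, $h=\sigma/\ell$ and $X=\Delta/(2\varepsilon)$. Take $\varepsilon\le\sigma/48$ so small that $\varepsilon^2\le\ell\Delta$ and $X\ge2h$. Write $[x]_+=\max\{x,0\}$. Given an $\ell$-Lipschitz function $\phi\ge\sigma$ with $\phi(0)=\sigma$, define
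\begin{align*}
F'(x)=\min\{0,-\varepsilon+\ell[x-X]_+\},\qquad f_1'=-\phi,\qquad f_2'=\phi+2F'.
\end{align*}
We may take $L_1=\ell$ and $L_2=3\ell$. We have $F(0)-F^*=\Delta/2+\varepsilon^2/(2\ell)\le\Delta$ and $0\le f_2'\le\phi$. Since $|F'|=\varepsilon$ on $(-\infty,X]$, it suffices to bound from below the first $N$ with $x_N>X$.

An epoch starting at $x\le X$ with step $\alpha$ moves to $z=x+\alpha\phi(x)$, evaluates $f_2'$ at some $\hat z\in[x,z]$, and ends at a point $x'\le z$ with
\begin{align}
x'-x=\alpha\big(\phi(x)-\phi(\hat z)-2F'(\hat z)\big)\le\alpha\big(2\varepsilon+\phi(x)-\phi(\hat z)\big).
\label{eq:move}
\end{align}
If $\hat z=z$ and $\phi$ has slope $\ell$ on $[x,z]$, then for every $\alpha$,
\begin{align}
x'-x\le2\alpha\varepsilon-\ell\alpha^2\phi(x)\le\frac{\varepsilon^2}{\ell\phi(x)}.
\label{eq:slow}
\end{align}

(a) Take $\phi(x)=\sigma+\ell[x]_+$ and $\mu(x)=\int_0^{[x]_+}\phi$. If $x\ge0$, then \eqref{eq:slow} applies. It gives $\phi(x')\le2\phi(x)$, and so $\mu(x')\le\mu(x)+2\varepsilon^2/\ell$. If $x<0$, then either $z\ge2\varepsilon/\ell$ and $x'\le x$ by \eqref{eq:move}, or $x'\le z<2\varepsilon/\ell$. In both cases $\mu(x')\le4\sigma\varepsilon/\ell\le\sigma X/2$. By induction, $\mu(x_N)\le\sigma X/2+2N\varepsilon^2/\ell$. Since $\mu(X)=\sigma X+\ell X^2/2$, we get $N\ge\ell(\sigma X+\ell X^2)/(4\varepsilon^2)$, which is the stated bound.

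(b) Take $\phi(x)=\sigma+\ell\,\dist(x,2h\ZZ)\le2\sigma$. Let $V=[0,h/2]+2h\ZZ$ and $U=[h/4,h/2]+2h\NN$. Let $\mu(x)$ be the Lebesgue measure of $U\cap(-\infty,x]$. Then $\mu(0)=0$ and $\mu(X)\ge X/16$. It suffices to show that an epoch increases $\mu$ by at most $\varepsilon^2/(\ell\sigma)$. Observe that $\mu(x')\le\mu(x)$ whenever $x\notin V$ and $x'\le[x]_++h/4$.

Suppose that $\alpha\le1/(2L)=1/(4\ell)$ and $\hat z=z$. Then $z-x\le h/2$. If $x\in V$, \eqref{eq:slow} applies. If $x\notin V$, \eqref{eq:move} gives $x'-x\le(2\varepsilon+\sigma/2)/(4\ell)\le h/4$, so $\mu$ does not increase.

Suppose now that $\alpha>1/(4\ell)$ and $L\Delta\le\sigma^2/4$. Then $z-x>h/4$, and the delay is chosen as follows.
\begin{itemize}
\item If $x\in V$, take $\hat z=x+2\varepsilon/\ell$. Then $x'\le x$ by \eqref{eq:move}.
\item If $x\notin V$ and $z\ge X+3h$, take $\hat z\in[X+h,X+3h]\cap(x+2h\ZZ)$. Then $F'(\hat z)=0$ and $x'=x$.
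\item Otherwise take $\hat z=x$. Since $\alpha\sigma\le X+3h-x$, we get
\begin{align*}
x'\le x+\frac{2\varepsilon}\sigma(X+3h-x)\le[x]_++\frac\Delta\sigma+\frac{6\varepsilon h}\sigma\le[x]_++\frac h4.
\end{align*}
\end{itemize}
In all three cases $\mu$ does not increase.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:price}]
Let $0=x_0\le x_1\le\cdots$ be the points produced when every query returns $-1$. The function with $F'(x)=\min\{0,-1+[x-x_m]_+\}$ gives these answers at $x_0,\ldots,x_m$. It has $L=1$ and $\Delta=x_m+1/2$, so $m\le c(2+(x_m+1/2)^r)$. There are thus $c_1>0$ and $m_0\ge1$ such that $x_m\ge c_1m^{1/r}$ for $m\ge m_0$.

For $N$ large, set $L=4N^{1-1/r}/c_1\ge1$ and consider
\begin{align*}
F'(x)=-1+L\,\dist\big(x,(-\infty,0]\cup\{x_1,\ldots,x_N\}\big).
\end{align*}
This function gives the answer $-1$ at $x_0,\ldots,x_N$. For $m_0\le m\le N$, the Cauchy--Schwarz inequality gives
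\begin{align*}
F(x_m)-F(0)=-x_m+\frac L4\sum_{K<m}(x_{K+1}-x_K)^2\ge x_m\Big(\frac{Lx_m}{4m}-1\Big)\ge0.
\end{align*}
For $m<m_0$ we have $F(x_m)-F(0)\ge-x_{m_0}$. The function $F$ is coercive. Each of its critical points lies at distance $1/L$ from a nearest point $x_m$, and its value there differs from $F(x_m)$ by $1/(2L)$. Hence $\Delta\le x_{m_0}+1/2$, independently of $N$. The assumed guarantee gives $N=O(N^{r'(1-1/r)})$, so $r'(1-1/r)\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:old}]
For $n=2$, the rule of \cite[Corollary 5]{pauwels} is $\alpha_{K,i}=v_{K,i}^{-1/3}$, where $v$ starts at $8$ and increases by four times the square of each observed derivative. The steps are nonincreasing and at most $1/2$. As $|f_1'|=2$ and $|f_2'|\le3$, we have $v_{K,1}\le64(K+1)$, so $\alpha_{K,1}\ge(K+1)^{-1/3}/4$.

The points $z_K=x_K+2\alpha_{K,1}$ satisfy $z_0\le0$ and
\begin{align*}
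z_{K+1}=z_K\Big(1-\frac{\alpha_{K,2}}{\sqrt{1+z_K^2}}\Big)-2(\alpha_{K,2}-\alpha_{K+1,1}).
\end{align*}
By induction $z_K\le0$, that is, $x_K\le-2\alpha_{K,1}$. Since $F'(x)=x/(2\sqrt{1+x^2})$, we obtain $|F'(x_K)|\ge\alpha_{K,1}/\sqrt2$.
\end{proof}

\section{A lemma on random permutations}\label{app:lemma}
The following bound comes from standard symmetrization and concentration arguments.

\begin{lemma}\label{lem:perm}
Fix $\by\in(\RR^p)^n$ and $r>0$, and let $\pi_K$ be uniform. With probability at least $1-e^{-2r^2}$,
\begin{align*}
P_K(\by)\le\|\bar\by\|+(4+r)\,\sd(\by)/\sqrt n.
\end{align*}
\end{lemma}

\begin{proof}
Set $\xi_j=y_j-\bar\by$ and $v^2=\sum_j\|\xi_j\|^2=n\,\sd(\by)^2$. Generate $\pi_K$ by sorting independent uniform variables $U_1,\ldots,U_n$ on $[0,1]$. Then $P_K(\by)\le\|\bar\by\|+Z/n$, where
\begin{align*}
Z=\sup_{t\in[0,1]}\Big\|\sum_j\xi_j\mathbf 1_{U_j\le t}\Big\|.
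\end{align*}
The sum has mean zero for each $t$. Symmetrization with independent random signs $\epsilon_j$ gives
\begin{align*}
\mathbb EZ\le2\,\mathbb E\sup_t\Big\|\sum_j\epsilon_j\xi_j\mathbf 1_{U_j\le t}\Big\|.
\end{align*}
Given the $U_j$, this supremum is the maximal norm of a martingale whose final second moment is $v^2$. Doob's inequality gives $\mathbb EZ\le4v$. Changing $U_j$ changes $Z$ by at most $\|\xi_j\|$. McDiarmid's inequality then gives $\mathbb P(Z>(4+r)v)\le e^{-2r^2}$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{absil} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.

\bibitem{attouch} H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116, 2009.

\bibitem{bhs} M. Bena\"im, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.} 44, 2005.

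\bibitem{bolte} J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.} 188, 2021.

\bibitem{byrd} R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. \emph{Math. Program.} 134, 2012.

\bibitem{carmon} Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898.

\bibitem{carter} R. Carter. On the global convergence of trust region algorithms using inexact gradient information. \emph{SIAM J. Numer. Anal.} 28, 1991.

\bibitem{duchi} J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12, 2011.

\bibitem{survey} K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.

\bibitem{huang} X. Huang, H. Zhou, R. Xu, Z. Wang, L. Li. Adaptive gradient methods can be provably faster than SGD after finite epochs. arXiv:2006.07037.

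\bibitem{hubler} F. H\"ubler, J. Yang, X. Li, N. He. Parameter-agnostic optimization under relaxed smoothness. arXiv:2311.03252.

\bibitem{koloskova} A. Koloskova, N. Doikov, S. Stich, M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. \emph{ICML}, 2024.

\bibitem{lmq} X. Li, A. Milzarek, J. Qiu. Convergence of random reshuffling under the Kurdyka--\L ojasiewicz inequality. \emph{SIAM J. Optim.} 33, 2023.

\bibitem{grab} Y. Lu, W. Guo, C. De Sa. GraB: finding provably better data permutations than random reshuffling. \emph{NeurIPS}, 2022.

\bibitem{mishchenko} K. Mishchenko, A. Khaled, P. Richt\'arik. Random reshuffling: simple analysis with vast improvements. \emph{NeurIPS}, 2020.

\bibitem{mordukhovich} B. Mordukhovich, P. P\'erez-Aros. Inexact proximal random reshuffling in nonconvex optimization. arXiv:2611.15916.

\bibitem{nguyen} L. Nguyen, Q. Tran-Dinh, D. Phan, P. H. Nguyen, M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. \emph{J. Mach. Learn. Res.} 22, 2021.

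\bibitem{pauwels} E. Pauwels. Incremental without replacement sampling in nonconvex optimization. \emph{J. Optim. Theory Appl.} 190, 2021.

\bibitem{qiu} J. Qiu, B. Ma, X. Li, A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273.

\bibitem{seccia} R. Seccia, C. Coppola, G. Liuzzi, L. Palagi. Convergence under Lipschitz smoothness of ease-controlled random reshuffling gradient algorithms. arXiv:2212.01848.

\bibitem{tseng} P. Tseng. An incremental gradient(-projection) method with momentum term and adaptive stepsize rule. \emph{SIAM J. Optim.} 8, 1998.

\bibitem{ward} R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. \emph{ICML}, 2019.

\bibitem{yin} D. Yin, A. Pananjady, M. Lam, D. Papailiopoulos, K. Ramchandran, P. Bartlett. Gradient diversity: a key ingredient for scalable distributed learning. \emph{AISTATS}, 2018.

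\bibitem{yuli} H. Yu, X. Li. High probability guarantees for random reshuffling. arXiv:2311.11841, version of April 2026.

\end{thebibliography}

\end{document}
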